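\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Lap}{\mathbf{L}}

\begin{document}
\title{A Short Proof of Convergence and Safety for Circumferential Coverage Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhai recently proposed a coverage law for non-convex annuli in which sliding bars balance the workload while a Riemannian metric guides the agents. The main theorem of that work says that each agent reaches the optimum of its subregion and avoids the boundary. This note derives both conclusions from one linear differential inequality for the distance between an agent and its target. The bars are handled by a single monotonicity estimate. Shape derivatives, second time derivatives and Barbalat's lemma are no longer needed. Under the same hypotheses, the shorter argument also yields an exponential rate for the agents and a uniform clearance from the boundary. An explicit example closes the analysis.
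\end{abstract}

\section{Introduction}
Coverage control distributes a monitoring task over a team of mobile agents by giving each of them one part of the environment. If the environment has a hole or a winding boundary, the straight route from an agent to its best position may be blocked, so safety has to be proved along with convergence.

Voronoi cells are the classical choice of parts~\cite{cor04}, and weighted cells can equalize the load~\cite{cor10}. For annuli that are star-shaped about a common point, Zhai and Fan~\cite{zf22} balance the load with rotating bars. Feng and Zhai reach more general regions through conformal maps and length metrics~\cite{fz25,fz26}; Riemannian distances were used for coverage earlier in~\cite{bha14}. In~\cite{zhai26}, Zhai dispenses with the common point by sliding the bars along the inner boundary. Each agent descends the energy $E=\frac12d_g^2$, where $d_g$ is its distance to a moving target in a metric that blows up at the boundary.

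The proof of the main result~\cite[Theorem~1]{zhai26}, however, takes seven lemmas. It shows that $E$ has a limit, argues that $\dot E$ is uniformly continuous, applies Barbalat's lemma, and then excludes collisions by a separate contradiction. Uniform continuity requires second derivatives of $E$ and a bound on the acceleration of the target, and that bound is not supplied in~\cite[Lemma~7]{zhai26}. The present note makes three changes.
\begin{enumerate}
\item Estimate $d_g$ in place of $E$. The triangle inequality gives a linear first-order inequality, which replaces both energy lemmas and Barbalat's lemma.
\item Read off safety from the same inequality, since a bounded $d_g$ means a positive clearance.
\item Compare the bars directly with their limit. This uses only monotonicity of the cumulative workload and replaces the four partition lemmas.
\end{enumerate}

The tools have known origins. The closest earlier argument is~\cite[Theorem~3.1]{zf22}, which solves a linear Euclidean tracking law by variation of constants. That paper also observes that the mean bar position is conserved and that bars do not cross (see also~\cite[Prop.~IV.1]{fz26}). The formula for the target velocity in Lemma~\ref{lem:target} is the one used in~\cite{zf22,zhai26}. Differentiating the distance to a moving target is standard in pursuit and tracking~\cite{abg,saoud}. Cumulative density serves as a coordinate in~\cite{leo}. The Lyapunov function in Lemma~\ref{lem:bars} is a discrete form of the $H^{-1}$ norm that Br\'ezis used for nonlinear diffusion~\cite{bre}, and the logarithmic bound in Lemma~\ref{lem:metric} is that of Gehring and Palka~\cite{gp}. All of these steps are proved below in the form needed.

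Section~\ref{sec:prob} recalls the model, and Section~\ref{sec:tech} contains the proof. Section~\ref{sec:case} works out an example, and Section~\ref{sec:con} concludes.

{\sl Notation:} The norm $\|\cdot\|$ and the gradient $\nabla$ are Euclidean, and $\Omega^\circ$ is the interior of $\Omega$. The letter $C$ stands for positive constants that do not depend on time.

\section{Problem Formulation}\label{sec:prob}
We use the model of~\cite{zhai26}. The compact annulus $\Omega\subset\mathbb{R}^2$ lies between two disjoint smooth closed curves, and the inner one bounds a convex obstacle. A $C^1$ function $h$ is positive on $\Omega^\circ$ and zero on $\partial\Omega$. The workload density satisfies $0<\underline\rho\le\rho\le\bar\rho$. There are $N\ge2$ agents, with
\begin{equation}\label{model}
\dot\p_i=\mathbf{u}_i,\qquad \p_i(0)\in\Omega^\circ .
\end{equation}

Let $\mathbf{c}(x)$ be the $\ell$-periodic arc-length parametrization of the inner curve, with curvature $k(x)\ge0$ and unit normal $\mathbf{n}(x)$ pointing into $\Omega$. By convexity,
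\[
\Phi(x,r)=\mathbf{c}(x)+r\,\mathbf{n}(x),\qquad x\in\mathbb{R}/\ell\mathbb{Z},\quad r\ge0,
\]
is a coordinate system outside the obstacle, with Jacobian $1+rk(x)$. Bar $i$ is the part in $\Omega$ of the normal ray at $\mathbf{s}_i=\mathbf{c}(\sigma_i)$. We put $\sigma_{i+N}=\sigma_i+\ell$ and number the bars so that $\sigma_i(0)<\sigma_{i+1}(0)$. Subregion $i$ and its workload are
\[
\Omega_i(\sigma)=\Omega\cap\Phi\big([\sigma_i,\sigma_{i+1}]\times[0,\infty)\big),\quad
m_i=\int_{\Omega_i}\rho\,d\q .
\]
The partition law is $\dot{\mathbf{s}}_i=-\kappa_s(m_i-m_{i-1})\nu_i$, where $\kappa_s>0$ and $\nu_i=-\mathbf{c}'(\sigma_i)$ is the unit tangent along which $m_i$ grows. Equivalently,
\begin{equation}\label{part}
\dot\sigma_i=\kappa_s(m_i-m_{i-1}).
\end{equation}
The coverage cost is
\[
J(\p,\sigma)=\sum_{i=1}^N\int_{\Omega_i(\sigma)}f(\p_i,\q)\rho(\q)\,d\q .
\]
It is taken to be smooth in~\cite{zhai26}, and $C^2$ is enough here. We write $J_i(\p_i,\sigma)$ for $J$ with the other agents frozen at fixed positions. Their terms do not involve $\p_i$, so they do not affect the optimization over $\p_i$.

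\section{Technical Analysis}\label{sec:tech}
Three lemmas, on the bars, the targets and the metric, prepare the theorem.

\subsection{Key lemmas}
Extend $\rho$ by zero outside $\Omega$, and set
\[
\omega(x)=\int_0^\infty\!\rho(\Phi(x,r))(1+rk(x))\,dr,\quad F(x)=\int_0^x\!\omega .
\]
Since $\Omega$ is bounded and contains a collar of the inner curve, $a=\inf\omega$ is positive and $b=\sup\omega$ is finite. Thus
\begin{equation}\label{mono}
a\le\frac{F(x)-F(x')}{x-x'}\le b\qquad(x\ne x').
\end{equation}
By change of variables, $m_i=F(\sigma_{i+1})-F(\sigma_i)$ and $F(x+\ell)=F(x)+M$, where $M$ is the total workload.

\begin{lemma}\label{lem:bars}
The solution of \eqref{part} exists for all $t\ge0$ and keeps the bars strictly ordered. There is a partition $\sigma^*$ with equal workloads such that
\[
\|\sigma(t)-\sigma^*\|+\|\dot\sigma(t)\|\le Ce^{-\lambda t},\quad
\lambda=4\kappa_sa\sin^2\frac{\pi}{N}.
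\]
\end{lemma}
\begin{proof}
Written in terms of $F$, system \eqref{part} is globally Lipschitz. While all gaps $\delta_i=\sigma_{i+1}-\sigma_i$ are positive, $\dot\delta_i\ge-2\kappa_sm_i\ge-2\kappa_sb\,\delta_i$. Hence no gap closes in finite time.

Let $\sigma_i^*=F^{-1}(\theta+iM/N)$, which has equal workloads. By \eqref{mono} we can choose $\theta$ so that $\sum_{i=1}^N\sigma_i^*=\sum_{i=1}^N\sigma_i(0)$. With $z_i=\sigma_i-\sigma_i^*$ and $y_i=F(\sigma_i)-F(\sigma_i^*)$, system \eqref{part} reads
\[
\dot z=-\kappa_s\Lap y,\qquad(\Lap y)_i=2y_i-y_{i-1}-y_{i+1},
\]
with indices modulo $N$. The symmetric circulant matrix $\Lap$ has eigenvalues $4\sin^2(j\pi/N)$, $0\le j<N$, and its range consists of the vectors with zero sum. So $z$ starts and stays in this range. Let $\Lap^+$ be the pseudoinverse and $V=z^T\Lap^+z$. Then $\|z\|^2/4\le V\le\|z\|^2/(4\sin^2(\pi/N))$, and \eqref{mono} gives
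\[
\dot V=-2\kappa_s z^Ty\le-2\kappa_sa\|z\|^2\le-2\lambda V .
\]
Therefore $\|z\|\le Ce^{-\lambda t}$. Finally, $\|\dot z\|\le4\kappa_sb\|z\|$.
\end{proof}

As in~\cite{zhai26}, an \emph{optimal position} of agent $i$ is a minimizer of $J_i(\cdot,\sigma)$ over
\[
\Pi_i(\sigma)=\{\q\in\Omega_i(\sigma):\nabla_{\p_i}J_i(\q,\sigma)=0\},
\]
and the target $\q_i^*(t)$ is an optimal position for $\sigma(t)$. Let $\mathbf{H}=\nabla^2_{\p_i}J_i$.

\begin{assumption}\label{ass}
For each partition $\sigma(t)$ and for $\sigma^*$, optimal positions exist, are interior to their subregions, and have nonsingular $\mathbf{H}$. The target $\q_i^*(t)$ is differentiable, and $\|\mathbf{H}^{-1}\|\le K_H$ along it.
\end{assumption}

This collects the conditions under which~\cite{zhai26} works. Interiority is stated there just before Lemma~5, and Remark~1 there sets boundary targets aside. Nonsingularity is the hypothesis of that Lemma~5, whose proof uses $\dot\q_i^*$ and the bound $K_H$.

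\begin{lemma}\label{lem:target}
Under Assumption~\ref{ass}, there are an optimal position $\q_i^\infty$ for $\sigma^*$ and a constant $h_0>0$ such that
\[
\|\dot\q_i^*(t)\|+\|\q_i^*(t)-\q_i^\infty\|\le Ce^{-\lambda t},\quad h(\q_i^*(t))\ge h_0 .
\]
\end{lemma}
\begin{proof}
Differentiating $\nabla_{\p_i}J_i(\q_i^*,\sigma)=0$ gives
\[
\dot\q_i^*=-\mathbf{H}^{-1}(\partial_\sigma\nabla_{\p_i}J_i)\,\dot\sigma .
\]
The mixed derivative is bounded, because $\Omega$ and $\{\sigma(t):t\ge0\}\cup\{\sigma^*\}$ are compact. So $\|\dot\q_i^*\|\le Ce^{-\lambda t}$, and $\q_i^*$ converges at this rate to a point $\q_i^\infty$. By continuity, $\q_i^\infty\in\Pi_i(\sigma^*)$.

Let $\hat\q$ be optimal for $\sigma^*$. It is interior and nondegenerate, so the implicit function theorem provides $\hat\q(t)\in\Pi_i(\sigma(t))$ for large $t$, with $\hat\q(t)\to\hat\q$. Passing to the limit in $J_i(\q_i^*(t),\sigma(t))\le J_i(\hat\q(t),\sigma(t))$ shows that $\q_i^\infty$ is optimal, and hence interior. The continuous positive function $h(\q_i^*(t))$ thus has a positive limit, which gives $h_0$.
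\end{proof}

The metric $g_{jk}=\delta_{jk}/h^2$ of~\cite[Eq.~(8)]{zhai26} has the distance
\[
d_g(\p,\q)=\inf_\gamma\int_\gamma\frac{\|d\gamma\|}{h},\qquad\p,\q\in\Omega^\circ,
\]
where $\gamma$ runs over rectifiable paths from $\p$ to $\q$ in $\Omega^\circ$. (Paths that touch $\partial\Omega$ have infinite length, by \eqref{log} below.) Put $\bar h=\max_\Omega h$ and $c_h=\max_\Omega\|\nabla h\|$.

\begin{lemma}\label{lem:metric}
The function $d_g$ is locally Lipschitz, and
\begin{gather}
\|\p-\q\|\le\bar h\,d_g(\p,\q),\quad
\Big|\ln\frac{h(\p)}{h(\q)}\Big|\le c_h\,d_g(\p,\q),\label{log}\\
d_g(\p,\p+\vv)=\|\vv\|/h(\p)+o(\|\vv\|).\label{local}
\end{gather}
If $d_g(\cdot,\q)$ is differentiable at $\p\ne\q$, then $\|\nabla_\p d_g\|=1/h(\p)$.
\end{lemma}
\begin{proof}
For \eqref{log}, integrate $\|d\gamma\|\le\bar h\|d\gamma\|/h$ and $|d\ln h|\le c_h\|d\gamma\|/h$ along a path. Straight segments give the upper bound in \eqref{local} and, with the triangle inequality, the Lipschitz property. For the lower bound, every path from $\p$ to $\p+\vv$ has Euclidean length at least $\|\vv\|$ inside the disk of radius $\|\vv\|$ about $\p$, where $h=h(\p)+o(1)$.

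For small $r$, every path from $\p$ to $\q$ meets the circle of radius $r$ about $\p$. Hence
\begin{align*}
d_g(\p,\q)&=\min_{\|\vv\|=r}\big[d_g(\p,\p+\vv)+d_g(\p+\vv,\q)\big]\\
&=d_g(\p,\q)+r/h(\p)-r\|\nabla_\p d_g\|+o(r).
\end{align*}
Cancel $d_g(\p,\q)$, divide by $r$ and let $r\to0$.
\end{proof}

\subsection{Analysis of the distributed coverage controller}
Let $E=\frac12d_g^2$. The input in~\cite{zhai26} is $-\kappa_p\,\partial E/\partial\p_i$ with $\kappa_p>0$. It is written there as a partial derivative and used as a gradient with respect to $g$. Both readings are covered by
\begin{equation}\label{input}
\mathbf{u}_i=-\kappa_p\,w(\p_i)\,\nabla_\p E(\p_i,\q_i^*(t)),
\end{equation}
with $w=1$ or $w=h^2$, respectively. Let $\alpha=\kappa_p\inf_{\Omega^\circ}w/h^2$, which is $\kappa_p/\bar h^2$ in the first case and $\kappa_p$ in the second.

A \emph{trajectory} on $[0,T)$, $T\le\infty$, is a locally absolutely continuous curve in $\Omega^\circ$ along which \eqref{input} is defined and \eqref{model} holds for almost every $t$. This includes every classical solution, up to its first contact with $\partial\Omega$ if there were one.

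\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, there are constants $C,\eta>0$, independent of $T$, such that every trajectory of \eqref{model}, \eqref{part}, \eqref{input} from the given initial state satisfies
\begin{align}
\|\p_i(t)-\q_i^\infty\|&\le C(1+t)e^{-\min\{\alpha,\lambda\}t},\label{conv}\\
h(\p_i(t))&\ge\eta\label{safe}
\end{align}
on $[0,T)$. Thus no agent meets the outer boundary or the obstacle, and as $t\to\infty$ each agent tends to an optimal position of its subregion in the balanced partition $\sigma^*$.
\end{theorem}
\begin{proof}
Write $\p=\p_i$, $\q=\q_i^*$ and $D(t)=d_g(\p(t),\q(t))$. By Lemmas~\ref{lem:target} and~\ref{lem:metric}, $D$ is locally absolutely continuous and $\|\dot\q\|/h(\q)\le Be^{-\lambda t}$ for some constant $B$. The triangle inequality gives
\[
D(t+\varepsilon)\le d_g(\p(t+\varepsilon),\q(t))+d_g(\q(t),\q(t+\varepsilon)).
\]
For almost every $t$ with $D(t)>0$, the function $d_g=\sqrt{2E}$ is differentiable in its first argument at $(\p(t),\q(t))$, and $\dot\p=-\kappa_pwD\,\nabla_\p d_g$. Subtract $D(t)$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Lemma~\ref{lem:metric} yields
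\begin{equation}\label{key}
\dot D\le-\kappa_p\frac{w(\p)}{h^2(\p)}D+\frac{\|\dot\q\|}{h(\q)}\le-\alpha D+Be^{-\lambda t}.
\end{equation}
Almost everywhere on $\{D=0\}$ we have $\dot D=0$, since $D\ge0$, so \eqref{key} holds there too. Integration gives
\[
D(t)\le D(0)e^{-\alpha t}+B\int_0^te^{-\alpha(t-\tau)-\lambda\tau}\,d\tau .
\]
The right side is at most $(D(0)+Bt)e^{-\min\{\alpha,\lambda\}t}$. With $\|\p-\q\|\le\bar hD$ and Lemma~\ref{lem:target}, this is \eqref{conv}. The right side is also at most $D(0)+B/\lambda$, so \eqref{log} gives
\[
h(\p)\ge h(\q)e^{-c_hD}\ge h_0e^{-c_h(D(0)+B/\lambda)}=:\eta .\qedhere
\]
\end{proof}

\begin{remark}
In~\cite{zhai26}, $E$ is taken to be smooth wherever the motion goes. In that setting every trajectory extends to $[0,\infty)$. Indeed, the speed $\kappa_pwD/h$ is bounded by the proof above, so a trajectory with $T<\infty$ has an endpoint in $\{h\ge\eta\}$, and Peano's existence theorem continues it.

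In general $E$ has kinks, for instance where routes on the two sides of the obstacle are equally short, and \eqref{input} is undefined there. Theorem~\ref{thm} applies to trajectories that meet such points on a null set of times. Neither~\cite{zhai26} nor this note constructs solutions through them.
\end{remark}

\begin{remark}
The outer curve is assumed to enclose a star-shaped region in~\cite{zhai26}, but the proof above does not use this. It also allows further obstacles on whose boundaries $h$ vanishes, provided that they stay away from the inner curve and $\Omega^\circ$ remains connected.
\end{remark}

\section{Case Study}\label{sec:case}
The hypotheses and rates can be checked by hand on a round annulus. Take $\Omega=\{1\le\|\q\|\le2\}$, $\rho=1$, $f(\p,\q)=\|\p-\q\|^2$ and $h(\q)=(\|\q\|^2-1)(4-\|\q\|^2)$. Let $N=6$, with all initial gaps at most $2\pi/3$.

Here $\omega=3/2$, so $\dot z=-\frac32\kappa_s\Lap z$, and the rate $\lambda=\frac32\kappa_s$ of Lemma~\ref{lem:bars} is exactly that of the slowest mode. The gaps obey the same linear equation. Hence the largest gap never grows and the smallest never shrinks.

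The only critical point of $J_i$ is the centroid of $\Omega_i$. It lies on the bisector of the sector, at radius
\[
\frac{14}{9}\cdot\frac{\sin(\delta_i/2)}{\delta_i/2}\in(1.28,\,1.56),
\]
and $\mathbf{H}=2m_i\mathbf{I}=3\delta_i\mathbf{I}$. So Assumption~\ref{ass} holds, and the limits in Theorem~\ref{thm} are the vertices of a regular hexagon of circumradius $14/(3\pi)$.

For $N=2$, on the other hand, the centroids of the balanced partition have radius $28/(9\pi)<1$. They lie in the obstacle, and $\Pi_i(\sigma^*)$ is empty. The existence of interior optima therefore has to be assumed, both here and in~\cite{zhai26}.

\section{Conclusion}\label{sec:con}
Convergence and boundary avoidance for circumferential coverage control both follow from inequality \eqref{key}, once monotonicity of the cumulative workload has shown that the bars settle exponentially. The argument uses only first time derivatives, and it supplies a rate and a clearance. Targets that jump between optima or tend to the boundary lie outside the hypotheses and would need a separate analysis.

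\begin{thebibliography}{99}
\bibitem{cor04} J. Cort\'es, S. Mart\'inez, T. Karatas, and F. Bullo, ``Coverage control for mobile sensing networks,'' \emph{IEEE Trans. Robot. Autom.}, vol.~20, no.~2, pp.~243--255, 2004.
\bibitem{cor10} J. Cort\'es, ``Coverage optimization and spatial load balancing by robotic sensor networks,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~3, pp.~749--754, 2010.
\bibitem{zf22} C. Zhai and P. Fan, ``Distributed coverage control of multi-agent systems with load balancing in non-convex environments,'' arXiv:2209.01532, 2022. See also C. Zhai, P. Fan, and H. Zhang, \emph{Automatica}, vol.~157, 111246, 2023.
\bibitem{fz25} X. Feng and C. Zhai, ``Multi-agent coverage control in non-convex annulus region with conformal mapping,'' arXiv:2502.04697, 2025.
\bibitem{fz26} X. Feng and C. Zhai, ``Distributed coverage control on poriferous surface via poly-annulus conformal mapping,'' arXiv:2601.13688, 2026.
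\bibitem{bha14} S. Bhattacharya, R. Ghrist, and V. Kumar, ``Multi-robot coverage and exploration on Riemannian manifolds with boundaries,'' \emph{Int. J. Robot. Res.}, vol.~33, no.~1, pp.~113--137, 2014.
\bibitem{zhai26} C. Zhai, ``Distributed circumferential coverage control in non-convex annulus environments,'' arXiv:2602.06472, 2026.
\bibitem{abg} S. Alexander, R. Bishop, and R. Ghrist, ``Total curvature and simple pursuit on domains of curvature bounded above,'' arXiv:0909.4113, 2009.
\bibitem{saoud} H. Saoud, ``Equilibria in motion: Stability, tracking, and convergence,'' arXiv:2606.28422, 2026.
\bibitem{leo} N. E. Leonard and A. Olshevsky, ``Nonuniform coverage control on the line,'' arXiv:1104.0457, 2011.
\bibitem{bre} H. Br\'ezis, ``Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations,'' in \emph{Contributions to Nonlinear Functional Analysis}. Academic Press, 1971, pp.~101--156.
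\bibitem{gp} F. W. Gehring and B. P. Palka, ``Quasiconformally homogeneous domains,'' \emph{J. Analyse Math.}, vol.~30, pp.~172--199, 1976.
\end{thebibliography}
\end{document}
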